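# A SHORT PROOF OF PSHENICHNY'S IMPLICIT FUNCTION THEOREM FOR MULTI-VALUED MAPPINGS

Claude

*Autonomous unpublished manuscript*

## FOREWORD

Pshenichny's implicit function theorem concerns a multivalued mapping between Banach spaces whose graph has a smooth marquee (tent) satisfying three regularity conditions. It states that the mapping has nonempty values on a segment in each direction from the given point and, in finite dimensions, on a ball. We prove it by one separation and one contraction, using a single vector of the marquee. Under the same assumptions the argument gives a ball in all Banach spaces, and also a local Lipschitz selection.

## CONTENTS

1. Convex mappings
2. Mappings with a smooth marquee

References

---

Let $X$ and $Y$ be real Banach spaces, and let $a$ assign to each $x\in X$ a set $a(x)\subseteq Y$, possibly empty. The model case is the solution set $a(x)=\{y:F(x,y)=0\}$ of an equation. Given $y_0\in a(x_0)$, we ask whether $a(x)\neq\emptyset$ for $x$ near $x_0$. Pshenichny [1] (see also [2]) gave sufficient conditions in terms of a cone approximating the graph of $a$. His main result is Theorem 6 of [1], which is contained in Theorem 2 below. Section 1 treats his theorem for convex mappings and is not needed for Section 2.

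We keep the notation of [1]. Put $Z=X\times Y$, $z_0=(x_0,y_0)$, $\pi(x,y)=x$, and

$$\operatorname{gf}a=\{(x,y):y\in a(x)\},\qquad \operatorname{dom}a=\pi(\operatorname{gf}a),\qquad \operatorname{con}M=\{\lambda z:\lambda>0,\ z\in M\}.$$

The closed unit ball of any space is written $B$. A convex cone is a nonempty convex set $K$ with $\operatorname{con}K=K$. It need not be closed or contain the origin. Its linear span is $\operatorname{Lin}K=K-K$, and $K^*$ is the set of continuous linear functionals that are nonnegative on $K$.

A convex cone $K\subseteq Z$, chosen to approximate $\operatorname{gf}a$ at $z_0$, defines the mappings

$$a_{z_0}(x)=\{y:(x,y)\in K\},\qquad a^*_{z_0}(y^*)=\{x^*:(-x^*,y^*)\in K^*\}.$$

These definitions say in particular that

$$\operatorname{dom}a_{z_0}=\pi K,\qquad a^*_{z_0}(0)=\{x^*:\langle x,x^*\rangle\le 0\ \text{ for all }x\in\pi K\}.\tag{1}$$

Apart from the mean value inequality, we use two textbook facts.

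*Separation theorem.* Let $D\subseteq X$ be nonempty and convex, and let $\operatorname{int}D\ne\emptyset$ or $\dim X<\infty$. If $0\notin\operatorname{int}D$, then some nonzero $x^*\in X^*$ is nonpositive on $D$.

*Contraction principle.* A map of a closed ball of a Banach space into itself with Lipschitz constant less than $1$ has a fixed point.

## 1. CONVEX MAPPINGS

When $\operatorname{gf}a$ is convex, one takes $K=\operatorname{con}(\operatorname{gf}a-z_0)$. Separation alone then gives Theorem 1 of [1], in the following form.

**THEOREM 1** *Let $\operatorname{gf}a$ be convex, $z_0\in\operatorname{gf}a$ and $a^*_{z_0}(0)=\{0\}$. If $\operatorname{int}\operatorname{dom}a\neq\emptyset$ or $\dim X<\infty$, then $x_0\in\operatorname{int}\operatorname{dom}a$.*

**PROOF** A functional that is nonpositive on $D=\operatorname{dom}a-x_0$ is nonpositive on $\operatorname{con}D=\pi K$, so it is zero by (1). By the separation theorem, $0\in\operatorname{int}D$. Q.E.D.

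## 2. MAPPINGS WITH A SMOOTH MARQUEE

For nonconvex graphs we use Pshenichny's Banach space version [1] of a notion due to Boltyanskii [3].

**DEFINITION** *A convex cone $K\subseteq Z$ is a marquee for a set $M$ at $z_0\in M$ if to every $v\in K$ there correspond numbers $\varepsilon,\rho>0$ and a map $\Psi:Z\to Z$, continuously differentiable near $0$, such that $\Psi(0)=0$, $\Psi'(0)=I$ and*

$$z_0+\Psi(z)\in M\quad\text{whenever}\quad z\in\operatorname{con}\bigl(v+(\varepsilon B\cap\operatorname{Lin}K)\bigr),\quad \|z\|\le\rho.\tag{2}$$

We shall apply (2) only to one vertical vector $v$, that is, one with $\pi v=0$. A small disc centred at $tv$ and lying over a ball of $X$ fits inside the cone in (2). The map $\Psi$ distorts this disc so little that its projection still covers the ball of half the radius.

**THEOREM 2** *Let $K$ be a marquee for $\operatorname{gf}a$ at $z_0=(x_0,y_0)$, and assume:*

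1. *$\operatorname{int}\operatorname{dom}a_{z_0}\neq\emptyset$;*
2. *there is a bounded linear operator $P:X\to Y$ with $(x,Px)\in\operatorname{Lin}K$ for all $x\in X$;*
3. *$a^*_{z_0}(0)=\{0\}$.*

*Then there is $\delta>0$ such that $a(x_0+x)\ne\emptyset$ whenever $\|x\|\le\delta$. If $\dim X<\infty$, conditions 1 and 2 follow from condition 3.*

**PROOF** We may assume $z_0=0$. By (1), conditions 1 and 3, and the separation theorem, the cone $\pi K$ contains a neighborhood of $0$. Hence $\pi K=X$.

If $\dim X<\infty$, this step needs only condition 3, and condition 1 follows. To get condition 2, take a basis $e_i$ of $X$, choose points $(e_i,y_i)\in K$ and put $Pe_i=y_i$.

Now choose $v\in K$ with $\pi v=0$, and take $\varepsilon,\rho,\Psi$ from the definition. Put $Qu=(u,Pu)\in\operatorname{Lin}K$. Multiplying $v$ and $\varepsilon$ by the same positive number does not change (2), so we may assume $\varepsilon\ge\|Q\|$. Let

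$$m=\|v\|+\varepsilon,\qquad R(z)=\pi\Psi(z)-\pi z.$$

Then $R(0)=0$ and $R'(0)=0$. By the continuity of $R'$ and the mean value inequality, we can decrease $\rho$ so that $R$ has Lipschitz constant $1/(2m)$ on $\rho B$.

Put $t=\rho/m$. For $\|u\|\le t$ we have $\|Qu\|\le\varepsilon t$ and $\|tv+Qu\|\le mt\le\rho$. Thus (2) gives

$$\Psi(tv+Qu)\in\operatorname{gf}a.\tag{3}$$

Given $x$ with $\|x\|\le t/2$, define $T(u)=x-R(tv+Qu)$. For $u,u'\in tB$,

$$\|T(u)\|\le\frac t2+\frac{mt}{2m}=t,\qquad \|T(u)-T(u')\|\le\frac{\|Q\|}{2m}\|u-u'\|\le\frac12\|u-u'\|.$$

So $T$ has a fixed point $u\in tB$. The point $z=tv+Qu$ has $\pi z=u$, and therefore

$$\pi\Psi(z)=u+R(z)=x.$$

By (3), $a(x)\neq\emptyset$. The theorem holds with $\delta=t/2$. Q.E.D.

**REMARK 1** Under the same assumptions, Theorem 6 of [1] asserts that $a(x_0+\lambda\bar x)\neq\emptyset$ for each $\bar x$ and all $\lambda\in[0,\delta(\bar x)]$. It asserts the ball, and the redundancy of conditions 1 and 2, when both $X$ and $Y$ are finite-dimensional. Theorem 2 includes all of these statements.

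The proof in [1] is the only earlier proof of that theorem known to me. It obtains $\pi K=X$ from two lemmas, using the bipolar theorem and a density argument. For each direction $\bar x$ it then takes a new map $\Psi$ and solves an auxiliary equation by the classical implicit function theorem. It differentiates the solution to show that the resulting curve stays in the cone. In finite dimensions it constructs $P$ by a rank argument for matrices describing $\operatorname{Lin}K$.

The assertion about a ball receives no separate argument in [1], and it is not a formal consequence of the directional one. For instance, the plane with the points $(s,s^2)$, $s\neq0$, removed contains a segment from $0$ in every direction but no ball around $0$. The vertical vector treats all directions at once, so no passage from segments to a ball is needed. The only nonlinear existence tool that remains is the contraction principle, on which the usual proof of the classical implicit function theorem already rests.

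**REMARK 2** The ingredients of our proof are classical. The map $T$ is the usual one from the proof of the inverse function theorem; see [4] for this and for the related theorems of Lyusternik and Graves. Moving along an interior direction in the kernel of the linearized equations, to leave room for a correction, is familiar from the Mangasarian–Fromovitz condition [5] and the method of tents [3]. Such a direction also appears as a hypothesis in Theorem 8 of [1]. The contribution here is the observation that one such direction proves the whole theorem.

Once the closed cone $\{tv+Qu:\|u\|\le t\}$ has been singled out, one could also finish with the general perturbation theorems of Robinson [6] or Dontchev [7]. These rest on successive approximations with multivalued inverses. Fixing $t$ lets us use an ordinary contraction instead.

The construction also yields an implicit function. For related selection results obtained by the method of tents, see Khachatryan [8].

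**THEOREM 3** *Under the assumptions of Theorem 2 there is a Lipschitz function $y(\cdot)$ on a neighborhood of $x_0$ such that $y(x)\in a(x)$ and $y(x_0)=y_0$.*

**PROOF** Keep the notation of the previous proof, with $z_0=0$. Inclusion (3) and the estimates for $T$ hold for every $t\in(0,\rho/m]$. For $0<\|x\|\le\delta$ take $t=2\|x\|$, and call the resulting point $z(x)$. Put $z(0)=0$. Then $z(x)\in\rho B$ and

$$z(x)=2\|x\|v+Qx-QR(z(x)).$$

Since $2\|v\|+\|Q\|\le 2m$, it follows that

$$\|z(x)-z(x')\|\le 2m\|x-x'\|+\tfrac12\|z(x)-z(x')\|.$$

So $z(\cdot)$ has Lipschitz constant $4m$. As $\Psi$ is Lipschitz near $0$, the equality $\Psi(z(x))=(x,y(x))$ defines the required function. Q.E.D.

**EXAMPLE** Let $X=Y=\mathbb R$, $a(x)=\{y:y\ge|x|\}$ and $z_0=0$. The cone $K=\{(x,y):y>|x|\}$ is a marquee, with $\Psi=I$, and conditions 1–3 hold with $P=0$. No selection with $y(0)=0$ is differentiable at $0$. Thus "Lipschitz" cannot be replaced by "differentiable" in Theorem 3.

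## REFERENCES

1. Pshenichny, B.N.: Implicit function theorems for multi-valued mappings. IIASA Working Paper WP-86-45, Laxenburg, 1986.

2. Pshenichnyi, B.N.: Theorems on implicit functions for multivalued mappings. Dokl. Akad. Nauk SSSR, 1986, v. 291, No. 5, pp. 1063–1067 (in Russian).

3. Boltyanskii, V.G.: The method of tents in the theory of extremal problems. Uspekhi Mat. Nauk, 1975, v. 30, No. 3 (in Russian).

4. Dontchev, A.L., Rockafellar, R.T.: Implicit Functions and Solution Mappings. 2nd ed., Springer, New York, 2014.

5. Mangasarian, O.L., Fromovitz, S.: The Fritz John necessary optimality conditions in the presence of equality and inequality constraints. J. Math. Anal. Appl., 1967, v. 17, pp. 37–47.

6. Robinson, S.M.: Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems. SIAM J. Numer. Anal., 1976, v. 13, pp. 497–513.

7. Dontchev, A.L.: An inverse function theorem for metrically regular mappings. arXiv:math/0209222, 2002.

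8. Khachatryan, R.A.: An implicit function theorem in non-smooth case. Vladikavkaz. Mat. Zh., 2017, v. 19, No. 4, pp. 86–96.
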